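# An Algorithmic Solution to the Blotto Game with Arbitrary Budgets and Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give approximation algorithms for the continuous two-player Blotto game on $n$ battlefields, with no restriction on budgets or values. For symmetric values, a randomized algorithm computes $\varepsilon$-optimal strategies in $O(n)+\tilde O(n_*\varepsilon^{-4})$ arithmetic operations, where $n_*=\min(n,1/\varepsilon)$. The algorithm of Perchet, Rigollet and Le Gouic requires a mixability condition, and the best unrestricted bound, due to Bichler and Ghosh, is $\tilde O(n+n_*^2\varepsilon^{-5})$. The worst-case exponent of $1/\varepsilon$ thus falls from $7$ to $5$, and to $4$ outside a small set of budget ratios. For asymmetric values, we give an approximation scheme, linear in $n$, that finds an $\varepsilon$-Nash equilibrium of every game that has a Nash equilibrium.

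## 1 Introduction

The Blotto game dates from Borel's note of 1921 [Bor21]. Two players simultaneously spread fixed budgets over $n$ battlefields, and each battlefield goes to the higher bid. Explicit solutions were found for two battlefields [GW50] and much later for identical ones [Rob06], but no general formula is known. Two features also make the game difficult for algorithms:

1. *Hard budgets*: every draw of a mixed strategy must be affordable, which ties the battlefields together.
2. *Discontinuous payoffs*: an arbitrarily small change in the bids can swing a constant share of the value.

This paper computes approximate solutions for arbitrary budgets and values.

**Prior work.** The state of the art depends on whether the players agree on the values of the battlefields.

- *Symmetric values.* Perchet, Rigollet and Le Gouic [PRG22, Theorem 12] sample from an $\varepsilon$-optimal strategy in time $\tilde O(n^2+\varepsilon^{-4})$. They couple the marginals of the Lotto game [KR21], which is possible exactly when $\max_i v_i\le T_B/(2T_A)$. Under this mixability condition, Bichler and Ghosh [BG26a, Theorem 4.1] compute and sample an exact solution in time $O(n)$. For all other games they give a deterministic algorithm using $\tilde O(n+n_*^2\varepsilon^{-5})$ operations [BG26a, Theorem 5.1]. They also show that an equilibrium on a uniform grid, however fine, can be far from an equilibrium of the continuous game. Algorithms for the discrete game such as [BHK+22] therefore do not apply directly.

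- *Asymmetric values.* The algorithms of [PRG22, Theorem 13] and [BG26a, Theorem 4.6] both require mixability. The strategies of [VLS19] have an error that decreases with $n$ under conditions on the values, but that cannot be prescribed. For the discrete game with unary budgets and input length $N$, Bichler and Ghosh [BG26b] give a scheme with running time $(N+1/\varepsilon)^{O(1/\varepsilon^2)}$ and prove PPAD-hardness at inverse-polynomial accuracy. We know of no approximation scheme for the general continuous game.

| | Values | Restriction | Operations |
|---|---|---|---|
| [PRG22] | symmetric | mixability | $\tilde O(n^2+\varepsilon^{-4})$ |
| [BG26a] | either | mixability | $\tilde O(n)$, exact |
| [BG26a] | symmetric | none | $\tilde O(n+n_*^2\varepsilon^{-5})$ |
| Theorem 7 | symmetric | none | $O(n)+\tilde O(n_*\varepsilon^{-4})$ |
| Corollary 8 | symmetric | budget ratio outside a set of measure $\beta$ | $O(n)+\tilde O(n_*\varepsilon^{-3}\log(2/\beta))$ |
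| Corollary 10 | asymmetric | an equilibrium exists | $O(n\log(1/\varepsilon))+2^{\tilde O(\varepsilon^{-4})}$ |

*Table 1. Algorithms for the continuous Blotto game.*

**Our contributions.** For symmetric values, we gain a factor $n_*/\varepsilon$ over the second term in the bound of [BG26a]. We borrow four ideas from that paper: reducing to $O(1/\varepsilon)$ battlefields, bounding precision through the vertices of a linear program, learning unconstrained marginals against threshold tests, and perturbing the bids of the richer player. The gain comes from two further ones.

- Every strategy can be rounded to one whose bids are small integer combinations of $O(1/\varepsilon)$ numbers *in total*, rather than $O(1/\varepsilon)$ per battlefield. Hence $\tilde O(1/\varepsilon)$ bits of precision suffice.
- The learning algorithm of [BG26a] solves a knapsack problem in each round. Ours arranges the battlefields in a binary tree and evaluates only two entries of the knapsack table at each node, one of them at a random level.

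Our algorithm is randomized, whereas theirs is deterministic. The comparison is made in the real-number model of both earlier papers, and we make no claim about bit complexity.

For asymmetric values, we remove the mixability condition. We show that merging small battlefields nearly preserves the least achievable regret, although the game is not constant-sum. This yields a pair of strategies whose regret is within $\varepsilon$ of the least possible. The running time is independent of budgets and values, but exponential in a power of $1/\varepsilon$. We do not settle whether every such game has an equilibrium. As noted in [BG26a], the hypotheses of the standard existence theorems can fail in Blotto games.

Section 2 describes the game and the merging step. Section 3 builds the algorithm for symmetric values, and Section 4 contains the main theorems. The longer proofs are in the appendix.

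**Notation.** We write $[n]=\{1,\dots,n\}$, and $\wedge,\vee$ for minimum and maximum. Arithmetic operations, comparisons and uniform draws from $[0,1]$ have unit cost. The notation $\tilde O$ hides factors polylogarithmic in its argument. Throughout, $0<\varepsilon<1/2$.

## 2 Solutions for Blotto games and merged games

### 2.1 The Blotto game

There are $n\ge2$ battlefields and two players $P\in\{A,B\}$. The opponent of $P$ is $\bar P$. The budgets are $T_A\ge T_B>0$, and the values $v_{P,i}>0$ satisfy $\sum_i v_{P,i}=1$. They are *symmetric* if $v_A=v_B$.

A strategy $\mu_P$ is the law of a vector $X_P\in\mathbb R_+^n$ with $\|X_P\|_1\le T_P$ almost surely. As in [BG26a], ties are split equally. With $\omega(x,y)=\mathbf 1\{x>y\}+\frac12\mathbf 1\{x=y\}$ and independent draws, the utility of $P$ is
$$\mathcal U_P(\mu_P,\mu_{\bar P})=\sum_i v_{P,i}\,\mathbb E\,\omega(X_{P,i},X_{\bar P,i}).$$
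For $\delta\in[0,1)$, define
$$\mathrm{Reg}_\delta(\mu_A,\mu_B)=\max_P\ \sup_{x\ge0,\ \|x\|_1\le(1-\delta)T_P}\big[\mathcal U_P(x,\mu_{\bar P})-\mathcal U_P(\mu_P,\mu_{\bar P})\big]_+ ,$$
and let $\mathrm{Reg}_\delta^*$ be its infimum over all pairs of strategies.

An *$\varepsilon$-Nash equilibrium* is a pair with $\mathrm{Reg}_0\le\varepsilon$. For symmetric values the game is constant-sum. Both strategies of an $\varepsilon/2$-Nash equilibrium are then *$\varepsilon$-optimal*: their guaranteed utility is within $\varepsilon$ of the best possible.

### 2.2 The associated merged game

Fix $\kappa<1/2$ with $1/\kappa$ an integer. Give battlefield $i$ the weight $u_i=(v_{A,i}+v_{B,i})/2$. Call it *small* if $u_i\le\kappa$ and *large* otherwise.

Cut $(0,2]$ into intervals of length $\kappa$, and classify the small battlefields by the interval containing $v_{A,i}/u_i$. Within each class, form *blocks* greedily, closing a block once its weight exceeds $\kappa$. For a block $I$, write $u_I$ and $v_{P,I}$ for the sums over $I$. Then
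$$u_I\le2\kappa,\qquad v_{P,I}\le4\kappa,\qquad \Big|\frac{v_{P,i}}{u_i}-\frac{v_{P,I}}{u_I}\Big|\le\kappa\quad(i\in I).\tag{1}$$

The *merged game* keeps the budgets and the large battlefields, and turns each block into one battlefield. At most one block per class has weight at most $\kappa$, so this game has $m$ battlefields with $2\le m\le n\wedge 3/\kappa$. It is built in $O(n\log(1/\kappa)+1/\kappa)$ operations, or in $O(n)$ for symmetric values.

### 2.3 From the merged game to Blotto and back

We *lift* a strategy of the merged game by splitting each bid $x_I$ into the bids $u_ix_I/u_I$, as in [PRG22, Lemma 10].

**Lemma 1.** *Lifting a pair of strategies increases $\mathrm{Reg}_\delta$ by at most $5\kappa$.*

This suffices for symmetric values. For asymmetric values we must also know that merging does not destroy equilibria. Call a strategy *$k$-uniform* if it is uniform on a list of $k$ allocations.

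**Proposition 2.** *There is a universal constant $C$ with the following property. For every pair $(\mu_A,\mu_B)$ in the Blotto game, the merged game has a pair of $(1/\kappa)$-uniform strategies whose $\mathrm{Reg}_\delta$ is at most $\mathrm{Reg}_\delta(\mu_A,\mu_B)+C\sqrt\kappa$.*

The proofs are in Appendices A.1 and A.2.

## 3 An efficient algorithm for symmetric values

Fix $m\ge2$ battlefields with common values $v_i$, and an accuracy $\eta<1/4$ with $1/\eta$ an integer. A *unit strategy* is a finitely supported strategy $\mu$ with budget $1$. If its marginal cdfs are $F_i$, set
$$R(\mu,t)=\sup\Big\{\sum_i v_iF_i(y_i):\ y\ge0,\ \|y\|_1<t\Big\},\qquad \rho(t)=\inf_\mu R(\mu,t).$$
Thus $R(\mu,t)$ is the best utility of an opponent who wins ties but spends strictly less than $t$. The function $\rho$ is nondecreasing with values in $[0,1]$, and
$$\rho(t)+\rho(t')\ge1\qquad\text{whenever } tt'>1.\tag{2}$$
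To see this, pick $c\in(1/t',t)$ and draw $X,X'$ independently from two unit strategies. Play $cX'$ against the first and $X/c$ against the second. On each battlefield, $cX_i'\ge X_i$ or $X_i/c\ge X_i'$.

### 3.1 Reductions

#### Step 1: reduction to few parameters

A *parametrization* of $\mu$ assigns a nonnegative integer vector $a_{i,x}\in\mathbb N^d$ to each bid $x$ that $\mu$ uses on battlefield $i$. For $\theta\in\mathbb R_+^d$, let $\mu_\theta$ be obtained by replacing each such bid with $\langle a_{i,x},\theta\rangle$.

A *selection* picks at most one of these bids, $x_i$, on each battlefield. Its *worth* is $\sum v_iF_i(x_i)$ and its *cost at $\theta$* is $\sum\langle a_{i,x_i},\theta\rangle$, where both sums run over the picked bids. Each allocation of $\mu$ is a selection, and $\mu_\theta$ is a unit strategy if all these allocations cost at most $1$. Moreover,
$$R(\mu_\theta,t)\le\max\{\text{worth of a selection whose cost at }\theta\text{ is less than }t\}.\tag{3}$$
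Indeed, given $y$, pick on battlefield $i$ the largest $x$ with $\langle a_{i,x},\theta\rangle\le y_i$, if there is one.

**Lemma 3.** *Every unit strategy $\mu$ has a parametrization with $d\le2/\eta$ and a point $\theta^0\in\mathbb R^d_+$ such that:*

1. *each $a_{i,x}$ has at most three nonzero entries, $\|a_{i,x}\|_1\le m+1$, and $\langle a_{i,x},\theta^0\rangle\le x$;*
2. *for every $t>0$, a selection whose cost at $\theta^0$ is less than $t$ has worth at most $R(\mu,t)+2\eta$.*

*If $\mu$ is $k$-uniform, they can be computed in $\tilde O(mk+1/\eta)$ operations.*

The rounding behind this lemma may help the opponent on all battlefields at once. However, he could already have paid for almost all of that help by giving up utility $\eta$ on a single battlefield. The proof is in Appendix A.3.

#### Step 2: reduction to a rational budget ratio

Define
$$H=(m+1)^2,\qquad Q=H^{2/\eta+1},\qquad \mathcal F=\{p/q:\ p,q\in[Q]\}.$$
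Note that $\log Q=O(\eta^{-1}\log m)$ and that $\mathcal F$ is closed under inversion.

**Lemma 4.** *If $0<s<t$ and $[s,t)$ contains no point of $\mathcal F$, then $\rho(t)\le\rho(s)+2\eta$.*

*Proof.* Parametrize a unit strategy $\mu$ by Lemma 3. Maximize $t'$ over $(\theta,t')\ge0$ subject to two families of constraints:

- each allocation of $\mu$ costs at most $1$;
- each selection of worth greater than $R(\mu,s)+2\eta$ costs at least $t'$.

The point $(\theta^0,s)$ is feasible. If the optimum is finite, it is attained at a vertex. By Cramer's rule it is then a ratio of two integer determinants of order $d+1$, whose rows have $\ell_1$-norm at most $m(m+1)+1\le H$. Hence it belongs to $\mathcal F$, so it is at least $t$.

In either case some feasible point has $t'\ge t$, and (3) gives $\rho(t)\le R(\mu,s)+2\eta$. Take the infimum over $\mu$. ∎

### 3.2 Learning on a tree

We next solve the game up to a relative error $\zeta\in(0,1/4)$ in the budgets. Consider two players with budgets $1$ and $t\in[\zeta,1/\zeta]$.

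Place the battlefields at the leaves of a binary tree of depth $\ell=\lceil\log_2m\rceil$, in which each internal node $\nu$ has two children $\nu0,\nu1$. Let $W_\nu$ be the total value below $\nu$. Set
$$\Lambda=1\vee t,\quad N=\lceil 8m/\zeta^2\rceil,\quad h=\Lambda/N,\quad J=8\ell/\eta,\quad k=32J^2\lceil\log_2(4mN/\eta)\rceil .$$

At each non-root node, each player keeps two densities, both initially uniform: $p_\nu$ on $[0,\Lambda]$ and $q_\nu$ on $[0,2\Lambda]$. The first describes how much budget the node asks for. The cdf $\phi_\nu$ of the second tells its parent how useful a given budget is. Put $\phi_\nu^{-1}(z)=0$ for $z\le0$ and $\phi_\nu^{-1}(z)=\infty$ for $z>1$.

At an internal node, let $\xi_j=\phi_{\nu0}^{-1}(j/J)$ for $0\le j\le J$, and define
$$\psi_\nu(x)=\frac1{W_\nu}\max_{j:\ \xi_j\le x}\big[W_{\nu0}\,\phi_{\nu0}(\xi_j)+W_{\nu1}\,\phi_{\nu1}(x-\xi_j)\big].\tag{4}$$
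If $x_0,x_1\ge0$ and $x_0+x_1\le x$, the choice $j=\lfloor J\phi_{\nu0}(x_0)\rfloor$ shows that
$$W_\nu\psi_\nu(x)\ge W_{\nu0}\phi_{\nu0}(x_0)+W_{\nu1}\phi_{\nu1}(x_1)-W_\nu/J.\tag{5}$$

Tabulating $\psi_\nu$ would take about $J^2$ operations, but sampling from it takes only about $J$. For $U$ uniform on $[0,1]$, let
$$G_\nu=\min_{0\le j\le J}\Big[\xi_j+\phi_{\nu1}^{-1}\Big(\frac{W_\nu U-W_{\nu0}\,j/J}{W_{\nu1}}\Big)\Big].\tag{6}$$
Then $G_\nu\le x$ if and only if $U\le\psi_\nu(x)$, so $G_\nu$ has cdf $\psi_\nu$.

Both players perform the following steps for $k$ rounds, with fresh independent randomness for every draw.

1. Each non-root node draws a *demand* $D_\nu\sim p_\nu$ and a threshold $Z_\nu\sim q_\nu$. The demand of the root is the player's budget.
2. Each internal node finds a maximizer $j$ in (4) at $x=D_\nu$. Its children receive the *supplies* $S_{\nu0}=\xi_j$ and $S_{\nu1}=D_\nu-\xi_j$.
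3. Each internal non-root node draws $G_\nu$ by (6). At a leaf $i$, let $G_i$ be the other player's demand $\bar D_i$.
4. With $e^\lambda=1+1/J$, each non-root node updates
$$p_\nu(x)\propto p_\nu(x)\,e^{\lambda(\mathbf 1\{x\ge G_\nu\}-\mathbf 1\{x\ge Z_\nu\})},\qquad q_\nu(z)\propto q_\nu(z)\,e^{\lambda(\mathbf 1\{D_\nu\ge z\}-\mathbf 1\{S_\nu\ge z\})}.$$

Besides [BG26a], this scheme draws on the dual decompositions of [CJN15], the sampled updates of [GK95], and the decomposition of regret along a tree in [ZJBP07].

### 3.3 From demands to sampling

The demands of one round need not form an affordable allocation, so we combine different rounds. Superscripts denote rounds. The *shortage* at a non-root node is
$$M_\nu=\sup_{z\in\mathbb R}\big[\#\{\tau:D_\nu^\tau\ge z+2h\}-\#\{\tau:S_\nu^\tau\ge z\}\big]\ \ge0 .$$
By the deficiency form of Hall's theorem, all but at most $M_\nu$ demands can be matched to distinct supplies so that each matched pair satisfies $D_\nu^\tau\le S_\nu^{\tau'}+2h$. Such a matching is found greedily after sorting.

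We build one allocation for each index in $[k]$, by descending from the root with that index. From a node with index $\tau$, move to each child $c$ with the index of the demand matched to $S_c^\tau$. If that supply is unmatched, bid zero everywhere below $c$. At a leaf $i$ reached with index $\tau$, bid $D_i^\tau$.

There are $2m-2$ non-root nodes, so a player with budget $T$ spends at most $T+4mh$. Dividing the allocations by $T+4mh$ gives a $k$-uniform unit strategy.

**Proposition 5.** *This procedure takes $\tilde O(m\eta^{-3}\log(1/\zeta))$ operations. With probability at least $1-\eta$, the unit strategies $\mu,\mu'$ of the players with budgets $1$ and $t$ satisfy*
$$R\big(\mu,(1-\zeta)t\big)+R\big(\mu',(1-\zeta)/t\big)\le1+\eta .$$

The proof is in Appendix A.4.

### 3.4 Removing the error in the budgets

Since $R(\mu,\cdot)$ has jumps, even a tiny error $\zeta$ may be costly. At points of $\mathcal F$ it can be removed.

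**Lemma 6.** *Let $t\in\mathcal F$ and let $\mu$ be a $k$-uniform unit strategy. In $\tilde O(mk/\eta+m/\eta^3)$ operations, one can compute a $k$-uniform unit strategy $\hat\mu$ with*
$$R(\hat\mu,t)\le R(\mu,t-Q^{-5})+3\eta .$$

The proof, in Appendix A.5, adapts the classical rounding of an almost feasible point of a linear program to a feasible one [GLS88].

## 4 Approximation errors and computational complexity

### 4.1 The value-symmetric case

**Theorem 7.** *Consider any Blotto game on $n$ battlefields with symmetric values, and let $n_*=n\wedge1/\varepsilon$. A randomized algorithm using*
$$O(n)+\tilde O\Big(\frac{n_*}{\varepsilon^4}\Big)$$
*operations returns two strategies that are both $\varepsilon$-optimal with probability at least $1-\varepsilon$. Each allocation is then sampled in $O(n+\log(1/\varepsilon))$ operations.*

*Proof.* Normalize $T_A=1$ and $T_B=b$, and let $1/\eta=\lceil34/\varepsilon\rceil$.

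*Extreme budgets.* Suppose $b\le\eta$. If $A$ bids $v_i$ on each battlefield $i$, then $B$ obtains at most $b$. Together with any strategy of $B$, this is an $\eta$-Nash equilibrium.

Suppose $b=1$. If some $v_i>1/2$, it is optimal to put the whole budget on battlefield $i$. Otherwise $\max_iv_i\le b/2$, and [BG26a, Theorem 4.1] computes and samples an exact solution in $O(n)$ operations.

*The algorithm.* Now let $\eta<b<1$, and pass to the merged game with $\kappa=\eta$. Using continued fractions, find the consecutive points $b^-\le b<b^+$ of $\mathcal F$. This takes $O(\log^2Q)$ operations. Put
$$t_A=b^+,\qquad t_B=1/b^-,\qquad \zeta=Q^{-6}/3 .$$
For each $P$, the numbers $1/t_P<t_{\bar P}$ are consecutive points of $\mathcal F$. Apply Proposition 5 with $t=(1-2\zeta)t_P$. Then apply Lemma 6 at $t_P$ to its first output $\mu$, and call the result $\mu_P$. Player $A$ uses $\mu_A$, and player $B$ uses $\mu_B$ scaled by $b$.

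*The error.* Assume that both runs succeed, which has probability at least $1-2\eta$. We have $(1-\zeta)t\ge t_P-Q^{-5}$ and $s:=(1-\zeta)/t>1/t_P$. By Lemma 4 and monotonicity, $\rho(s)\ge\rho(t_{\bar P})-2\eta$. Therefore
$$R(\mu_P,t_P)\le R(\mu,(1-\zeta)t)+3\eta\le1+4\eta-\rho(s)\le1+6\eta-\rho(t_{\bar P}).$$
Since $t_At_B>1$, inequality (2) gives
$$R(\mu_A,t_A)+R(\mu_B,t_B)\le1+12\eta.\tag{7}$$

A deviation of $B$ spends at most $b<t_A$, so it earns at most $R(\mu_A,t_A)$. A deviation of $A$, divided by $b$, is a vector $y$ with $\|y\|_1\le1/b\le t_B$. We claim that it earns at most $R(\mu_B,t_B)$. This is clear if $\|y\|_1<t_B$. Otherwise there are two cases.

- If $y$ has only one positive coordinate, that coordinate exceeds $1$ and can be lowered slightly at no loss.
- If $y$ has at least two, fix two of them and lower one slightly, chosen by a fair coin. With ties now won, the expected share on each of the two is $(F_i(y_i-)+F_i(y_i))/2$. This is its original share, and no other share decreases.

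This proves the claim. The utilities sum to $1$, so (7) gives $\mathrm{Reg}_0\le12\eta$. After lifting, Lemma 1 gives $\mathrm{Reg}_0\le17\eta\le\varepsilon/2$.

*The cost.* We have $m=O(n_*)$, $\log(1/\zeta)=\tilde O(1/\eta)$ and $k=\tilde O(\eta^{-3})$. Proposition 5 and Lemma 6 therefore each take $\tilde O(m\eta^{-4})$ operations. To sample, choose one of the $k$ allocations and lift it. ∎

High precision is needed only near budget ratios at which the value changes abruptly, and such ratios are rare.

**Corollary 8.** *Fix symmetric values, $\varepsilon$, and $\beta\in(0,1)$. For all ratios $T_B/T_A\in(0,1]$ outside a set of Lebesgue measure at most $\beta$, the conclusion of Theorem 7 can be reached in $O(n)+\tilde O(n_*\varepsilon^{-3}\log(2/\beta))$ operations.*

*Proof.* Keep the notation above and assume $\eta<b<1$. The merged values, and hence $\rho$, do not depend on $b$. Take $\zeta=\beta\eta/7$. Let $\mu_A$ and $\mu_B$ be the first outputs of Proposition 5 for $t=(1+2\zeta)b$ and $t=(1+2\zeta)/b$.

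We have $(1-\zeta)(1+2\zeta)>1$. With $c=(1+2\zeta)/(1-\zeta)$, the best deviations of $B$ and $A$ therefore earn at most $1+\eta-\rho(1/(cb))$ and $1+\eta-\rho(b/c)$, respectively. Since $cb<b+4\zeta$ and $b/c\ge b-3\zeta$, inequality (2) gives
$$\mathrm{Reg}_0\le2\eta+\rho(b+4\zeta)-\rho(b-3\zeta).$$
The last difference is nonnegative, and its integral over $b\in(\eta,1)$ is at most $7\zeta$. It thus exceeds $\eta$ only on a set of measure at most $\beta$. Conclude by Lemma 1. ∎

### 4.2 The value-asymmetric case

By Proposition 2, it suffices to search among strategies of bounded support on boundedly many battlefields. Small supports go back to [LMM03], and are used for Blotto games in [BBD+19, BG26b]. The bids are still real numbers, so we guess their order and find them by linear programming.

**Theorem 9.** *Consider any Blotto game on $n$ battlefields and any $\delta\in[0,1)$. A deterministic algorithm using*
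$$O\big(n\log(1/\varepsilon)\big)+2^{O(\varepsilon^{-4}\log(1/\varepsilon))}$$
*operations returns a pair of $O(\varepsilon^{-2})$-uniform strategies with $\mathrm{Reg}_\delta\le\mathrm{Reg}^*_\delta+\varepsilon$. Each allocation is then sampled in $O(n+\log(1/\varepsilon))$ operations. All implicit constants are universal.*

*Proof.* Choose $\kappa$ of order $\varepsilon^2$ with $C\sqrt\kappa+7\kappa\le\varepsilon$, and let $k=1/\kappa$. A pair of $k$-uniform strategies of the merged game is described by $2km$ bids, where $m\le3k$.

Its *type* records, on each battlefield, the order of the $2k$ bids and of $0$, including equalities. There are at most $(2k+1)^{(2k+1)m}$ types. Each is described by linear constraints and determines both utilities.

Consider a deviation of $P$. On each battlefield, call $0$ and the bids of $\bar P$ *thresholds*. A bid either equals a threshold or earns as much as a bid just above the preceding one. A *pattern* chooses, on each battlefield, a threshold and one of these two options. There are at most $(2k+2)^m$ patterns, and the type determines the utility of each.

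A pattern is affordable exactly when its thresholds sum to at most $(1-\delta)T_P$, with strict inequality if some threshold must be exceeded. For a given type, $\mathrm{Reg}_\delta\le j\kappa$ holds exactly when every pattern that gains more than $j\kappa$ is unaffordable. Together with the type and the budgets, this is a system of $2^{O(m\log k)}$ weak or strict linear inequalities in the bids.

To decide it, maximize a common slack, capped at $1$, in the strict inequalities. A linear program with $K$ constraints and $r$ variables can be solved deterministically in $r^{O(r)}K$ operations [CM96]. We can thus try all types and all $j\in\{0,\dots,k\}$ in $2^{O(k^2\log k)}$ operations.

Return the lift of a solution with the least $j$. Apply Proposition 2 to a pair whose regret is within $\kappa$ of $\mathrm{Reg}^*_\delta$. It shows that $j\kappa\le\mathrm{Reg}^*_\delta+C\sqrt\kappa+2\kappa$. Lifting adds at most $5\kappa$. ∎

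**Corollary 10.** *The algorithm of Theorem 9 has the following guarantees.*

1. *With $\delta=0$, it returns an $\varepsilon$-Nash equilibrium of every game that has a Nash equilibrium, or merely approximate equilibria of every accuracy.*
2. *With any $\delta>0$, and in every game, no player can gain more than $\varepsilon$ by a deviation using at most a fraction $1-\delta$ of her budget. The running time does not depend on $\delta$.*

*Proof.* In the first case $\mathrm{Reg}^*_0=0$. For the second, restrict bids to multiples of $\delta T_B/n$ and take a Nash equilibrium of the resulting finite game. A deviation spending at most $(1-\delta)T_P$ can be rounded up to an allocation of that game without lowering its utility. Hence $\mathrm{Reg}^*_\delta=0$. ∎

## A Omitted proofs

### A.1 Proof of Lemma 1

We need a standard fact about knapsack relaxations, also used in [BG26b].

**Lemma 11.** *Let $g_1,\dots,g_r:\mathbb R_+\to[0,c]$, and let $Z_1,\dots,Z_r\ge0$ be finitely supported random variables. There are numbers $z_j\ge0$ with $\sum z_j\le\sum\mathbb EZ_j$ and $\sum g_j(z_j)\ge\sum\mathbb Eg_j(Z_j)-c$.*

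*Proof.* Maximize the total expected payoff over laws on the same supports, without increasing the total mean. This linear program has $r+1$ constraints besides nonnegativity. At an optimal vertex, at most one law is therefore not a point mass. Replace that law by its smallest support point. ∎

Lifting preserves spending and both utilities. It remains to bound the utility of a deviation $x$ of $P$ in the original game.

Let $g_I(z)\in[0,4\kappa]$ be what $P$ earns by bidding $z$ on block $I$ in the merged game. Let $Z_I$ equal $u_Ix_i/u_i$ with probability $u_i/u_I$, for $i\in I$. Then $\mathbb EZ_I=\sum_{i\in I}x_i$. By (1), the deviation earns at most $\mathbb Eg_I(Z_I)+\kappa u_I$ on $I$.

Apply Lemma 11 to the blocks, and keep the bids on large battlefields. This gives a deviation in the merged game that spends no more than $x$ and earns at most $5\kappa$ less. ∎

### A.2 Proof of Proposition 2

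We use a weighted form of the usual bound on empirical cdfs.

**Lemma 12.** *Let $f_j$ be independent random functions from an interval of $[-\infty,\infty]$ to $[0,1]$, all nondecreasing or all nonincreasing. For real numbers $c_j$,*
$$\mathbb E\sup_z\Big|\sum_jc_j\big(f_j(z)-\mathbb Ef_j(z)\big)\Big|\le4\|c\|_2 .$$

*Proof.* By symmetrization, the left side is at most $2\,\mathbb E\sup_z|\sum_j e_jc_jf_j(z)|$, where the $e_j$ are independent random signs. Write $f_j(z)=\int_0^1\mathbf 1\{f_j(z)>s\}\,ds$. For fixed $s$ and fixed functions, the sets $\{j:f_j(z)>s\}$ are nested as $z$ varies. The corresponding signed sums are thus partial sums in an order independent of the signs. Doob's $L^2$ inequality bounds their expected maximum modulus by $2\|c\|_2$. ∎

Independently for each block $I$, choose a representative $\iota(I)$, equal to $i\in I$ with probability $u_i/u_I$. Map an allocation $x$ to $\hat x$ by keeping its bids on large battlefields and setting
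$$\hat x_I=u_I\,x_{\iota(I)}/u_{\iota(I)} .$$
Both players use the same representatives. The images $\hat\mu_A,\hat\mu_B$ may exceed the budgets, which we correct below.

Call a nonnegative random variable *negligible* if its mean is at most a universal constant times $\sqrt\kappa$. Below, sums over $i$ run over small battlefields. We have $\sum_Iu_I^2\le2\kappa$. Hence, for any nonincreasing functions $f_i$ with values in $[0,2]$, Lemma 12 shows that
$$\sup_z\Big|\sum_Iu_If_{\iota(I)}(z)-\sum_iu_if_i(z)\Big|\quad\text{is negligible.}\tag{8}$$

*Utilities.* Fix $P$. Let $\sigma_i=v_{P,i}/u_i\le2$, and let $\pi_i$ be her expected share of battlefield $i$ under $(\mu_A,\mu_B)$. Her expected share of $I$ under $(\hat\mu_A,\hat\mu_B)$ is $\pi_{\iota(I)}$. By (1), and by (8) for the constants $f_i=\sigma_i\pi_i$, her utility changes by a negligible amount.

*Deviations.* As in [BG26b], we bound deviations on small battlefields with a Lagrange multiplier. Define
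$$g_i(z)=\sigma_i\,\mathbb E\,\omega(u_iz,X_{\bar P,i}),\qquad f_i(\lambda)=\sup_{z\ge0}\,[g_i(z)-\lambda z],\qquad f_i(\infty)=g_i(0).$$
The $f_i$ are nonincreasing on $[0,\infty]$ with values in $[0,2]$. Let $\Delta$ be the corresponding supremum in (8).

Consider a deviation against $\hat\mu_{\bar P}$ that bids $u_Iz_I$ on each block, for a total of $r$. By (1), for every finite $\lambda\ge0$ its earnings on the blocks are at most
$$\kappa+\sum_Iu_Ig_{\iota(I)}(z_I)\le\kappa+\Delta+\lambda r+\sum_iu_if_i(\lambda).\tag{9}$$

Let $V(r)$ be the supremum of $\sum_iu_i\mathbb Eg_i(Z_i)$ over finitely supported $Z_i\ge0$ with $\sum_iu_i\mathbb EZ_i\le r$. This function is bounded, concave and nondecreasing. If $r>0$, it has a supergradient $\lambda\ge0$ at $r$, and then $\lambda r+\sum_iu_if_i(\lambda)\le V(r)$. If $r=0$, all $z_I$ vanish and we use (8) at $\lambda=\infty$. In both cases the left side of (9) is at most $\kappa+\Delta+V(r)$.

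By Lemma 11, deterministic bids of total at most $r$ on the small battlefields can earn any amount below $V(r)-2\kappa$ against $\mu_{\bar P}$. Keep the bids on large battlefields. It follows that, for each spending limit, the supremum of $P$'s deviation utilities increases by at most $\Delta+3\kappa$.

*Budgets.* For an allocation $x$, let $\Delta(x)$ be the supremum in (8) for $f_i(z)=\mathbf 1\{x_i/u_i>z\}$. Set the bids $\hat x_I$ to zero in decreasing order of $\hat x_I/u_I$. Stop when the affected blocks have weight at least $\Delta(x)$, or when none is left. The result $x'$ satisfies
$$\sum_Iu_I\mathbf 1\{x'_I/u_I>z\}\le\sum_iu_i\mathbf 1\{x_i/u_i>z\}\qquad(z\ge0).$$
Integrating over $z$ gives $\|x'\|_1\le\|x\|_1$.

The affected blocks have weight at most $\Delta(x)+2\kappa$. Correcting $\hat\mu_P$ thus changes either player's utility, whatever $\bar P$ plays, by at most $2\int(\Delta(x)+2\kappa)\,d\mu_P(x)$. This is negligible by Fubini's theorem.

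*Supports.* Replace each corrected strategy by the uniform law on $1/\kappa$ independent draws from it. On each battlefield, Lemma 12 shows that the expected share of an opposing bid changes by a negligible amount, uniformly in that bid. Averaging with either player's values, all utilities change by a negligible amount, uniformly in the opposing strategy.

Altogether, $\mathrm{Reg}_\delta$ increases by at most a bounded number of negligible terms. For some outcome, their sum is at most $C\sqrt\kappa$. ∎

### A.3 Proof of Lemma 3

The *anchors* of battlefield $i$ are $0$ and the points $\min\{y:v_iF_i(y)\ge j\eta\}$, for integers $1\le j\le v_i/\eta$. Over all battlefields, there are at most $1/\eta$ nonzero anchors. Let $\alpha_i(x)$ be the largest anchor not exceeding $x$, and call $x-\alpha_i(x)$ the *offset* of $x$. By construction,
$$v_i\big(F_i(x)-F_i(\alpha_i(x))\big)\le\eta .\tag{10}$$

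Choose a battlefield $i$ with probability $v_i$, draw a bid from $F_i$, and let $Y$ be its offset. Let $0=o_0<\dots<o_K$ be the distinct numbers among $0$ and the quantiles of $Y$ at levels $\eta,2\eta,\dots,1$. Then $K\le1/\eta$, $Y\le o_K$, and
$$\mathbb P(o_j<Y<o_{j+1})\le\eta .\tag{11}$$

Divide each $[o_j,o_{j+1}]$ into $m$ equal parts. Round each bid by keeping its anchor and rounding its offset down to a division point. A rounded bid is an anchor plus either zero or a number
$$(m-r)\frac{o_j}m+r\frac{o_{j+1}}m,\qquad r\in\{0,\dots,m\}.$$
Let $\theta^0$ list the nonzero anchors and the numbers $o_1/m,\dots,o_K/m$. This proves assertion 1. Sorting and binary search give the running time.

For assertion 2, consider a nonempty selection $(x_i)$. Let $\alpha_i$, $w_i$ and $\tilde x_i$ be the anchors, offsets and roundings of its bids, and assume $\sum\tilde x_i<t$. Let $i^*$ maximize $w_i$, and let $j$ be the largest index with $o_j\le w_{i^*}$. Put $y_i=0$ on the unselected battlefields, and on the others put
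$$y_i=\begin{cases}\alpha_i&\text{if } i=i^*,\\ \alpha_i+o_j&\text{if } i\ne i^*\text{ and }w_i\ge o_j,\\ x_i&\text{if } w_i<o_j.\end{cases}$$
In these three cases, $y_i-\tilde x_i$ is at most $-o_j$, $0$ and $o_j/m$, respectively. Hence $\|y\|_1<t$.

Now compare $\sum_i v_iF_i(y_i)$ with the worth of the selection. The first case loses at most $\eta$ by (10), and the third loses nothing. In the second case, the bids in $(y_i,x_i]$ have anchor $\alpha_i$ and offsets in $(o_j,o_{j+1})$. There are no such bids if $j=K$. By (11), the losses from the second case add up to at most $\eta$. The worth is therefore at most $R(\mu,t)+2\eta$. ∎

### A.4 Proof of Proposition 5

*Running time.* Up to normalization, an update multiplies a density by $e^{\pm\lambda}$ on one interval. Each density thus has at most $2k+1$ constant pieces. Store these in a balanced search tree with subtree masses and lazy multipliers. An update, a cdf value or an inverse cdf value then takes $O(\log k)$ operations. The total, including the matchings, is $O(mJk\log k)$, which is the stated bound.

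*One node.* Divide the domains of $p_\nu$ and $q_\nu$ into *cells* of length $h$. Let $p^\tau$ be either sequence of densities, and let $\gamma^\tau$, with values in $[-1,1]$, be the function multiplying $\lambda$ in its update. For every cell $E$,
$$\sum_\tau\frac1h\int_E\gamma^\tau-\sum_\tau\int\gamma^\tau p^\tau\le\frac{\log(2N)}\lambda+\frac{\lambda k}2\le\frac kJ.\tag{12}$$
This is the usual exponential-weights bound. The logarithm of the mean of $\exp(\lambda\sum_\tau\gamma^\tau)$ over the domain is bounded below by Jensen's inequality on $E$, and above by Hoeffding's lemma in each round. The last step uses $1/(2J)\le\lambda\le1/J$.

At a leaf, define $\psi_i^\tau(x)=\mathbf 1\{x\ge\bar D_i^\tau\}$. At any non-root node, let $f^\tau=\psi_\nu^\tau-\phi_\nu^\tau$, and let $\gamma^\tau$ refer to the update of $p_\nu$. Given the past, $D_\nu^\tau$, $G_\nu^\tau$ and $Z_\nu^\tau$ are independent, and $Z_\nu^\tau$ has cdf $\phi_\nu^\tau$. The indicator $\mathbf 1\{x\ge G_\nu^\tau\}$ equals $\psi^\tau_\nu(x)$ at a leaf, and has mean $\psi^\tau_\nu(x)$ at an internal node. Hence
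$$\Big[\frac1h\int_Ef^\tau-f^\tau(D_\nu^\tau)\Big]-\Big[\frac1h\int_E\gamma^\tau-\int\gamma^\tau p_\nu^\tau\Big]$$
is a martingale difference bounded by $4$.

By Azuma's inequality, its sum exceeds $k/J$ with probability at most $e^{-k/(32J^2)}\le\eta/(4mN)$. With probability at least $1-\eta$, this happens for no player, node or cell. Assume so. By (12), every cell of $[0,\Lambda]$ then contains a point $x$ with
$$\sum_\tau(\psi^\tau_\nu-\phi^\tau_\nu)(x)\le\sum_\tau(\psi^\tau_\nu-\phi^\tau_\nu)(D_\nu^\tau)+\frac{2k}J.\tag{13}$$

Next apply (12) to $q_\nu$. Demands and supplies lie in $[0,\Lambda]$, so the supremum defining $M_\nu$ is attained at some $z\in[0,2\Lambda-2h]$. The interval $[z,z+2h]$ contains a cell, and $\sum_\tau\gamma^\tau\ge M_\nu$ on that cell. Therefore
$$M_\nu\le\sum_\tau\big[\phi_\nu^\tau(D_\nu^\tau)-\phi_\nu^\tau(S_\nu^\tau)\big]+\frac kJ.\tag{14}$$

*One player.* Consider the player with budget $T$, and any $y\ge0$ with $\|y\|_1\le T-4mh$. From the leaves upward, choose points $x_\nu$ satisfying (13). At a leaf take $x_i\in[y_i,y_i+2h]$. At an internal non-root node take
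$$x_\nu\in[x_{\nu0}+x_{\nu1},\ x_{\nu0}+x_{\nu1}+2h].$$
There are $2m-2$ non-root nodes, so all these intervals lie in $[0,T]$, and the points at the root's two children sum to at most $T$. Put $x_{\rm root}=T$. Adding (13) and (14) gives
$$\sum_\tau\big[\psi^\tau_\nu(x_\nu)-\phi^\tau_\nu(x_\nu)\big]+M_\nu\le\sum_\tau\big[\psi_\nu^\tau(D_\nu^\tau)-\phi_\nu^\tau(S_\nu^\tau)\big]+\frac{3k}J .$$

Multiply by $W_\nu$, sum over non-root nodes, and add $\sum_\tau\psi^\tau_{\rm root}(T)$ to both sides. Group the $\psi$ term of each internal node with the $\phi$ terms of its children. On the right, each group vanishes by the choice of supplies. On the left, each group is at least $-W_\nu/J$ per round, by (5).

The weights $W_\nu$ sum to at most $\ell$ over internal nodes, and also over non-root nodes. Since $x_i\ge y_i$, we obtain
$$\sum_{\tau,i}v_i\mathbf 1\{y_i\ge\bar D_i^\tau\}+\sum_\nu W_\nu M_\nu\le\sum_{\tau,i}v_i\mathbf 1\{D_i^\tau\ge\bar D_i^\tau\}+\frac{4\ell k}J.\tag{15}$$

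*Both players.* Let $\tilde F_i$ be the marginal cdfs of one player's $k$ allocations, before normalization. Distinct allocations reach a node with distinct indices, and at most $M_\nu$ of them are stopped at $\nu$. Hence, for every $y'\ge0$,
$$k\sum_iv_i\tilde F_i(y_i')\le\sum_{\tau,i}v_i\mathbf 1\{y'_i\ge D_i^\tau\}+\sum_\nu W_\nu M_\nu.\tag{16}$$

Add (15) for the two players. Their demands are almost surely distinct, so the right sides add up to $k+8\ell k/J=(1+\eta)k$. By (16), any two deviations that each leave $4mh$ unspent earn together at most $1+\eta$, even if they win ties.

Finally, $4mh\le\zeta(1\wedge t)/2$. For either ordering $T,T'$ of the two budgets,
$$\frac{T'-4mh}{T+4mh}\ge(1-\zeta)\frac{T'}T .$$
Normalizing the strategies gives the proposition. ∎

### A.5 Proof of Lemma 6

Parametrize $\mu$ by Lemma 3, and use the tree and the integer $J$ of Section 3.2.

*A linear system.* Define the *score* of a selection from the leaves upward. At leaf $i$, round its contribution to the worth down to a multiple of $v_i/J$. At an internal node $\nu$, add the children's scores and round down to a multiple of $W_\nu/J$. The score at the root is at most the worth, and falls short of it by at most $(\ell+1)/J\le\eta$.

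Each node has at most $J+1$ possible scores. For any $\theta$, dynamic programming therefore finds a cheapest selection of each score in $\tilde O(mk+mJ^2)$ operations.

Let $r$ be the largest score of a selection whose cost at $\theta^0$ is less than $t-Q^{-5}$. By Lemma 3, $r\le R(\mu,t-Q^{-5})+2\eta$. Consider the following system in $\theta$:

- $\theta\ge0$;
- each allocation of $\mu$ costs at most $1$;
- each selection of score greater than $r$ costs at least $t$.

By (3), any solution gives a unit strategy with $R(\mu_\theta,t)\le r+\eta$, as required.

Each inequality has the form $\langle a,\theta\rangle\ge c$, with $a\in\mathbb Z^d$, $\|a\|_2\le H$ and $c\in\{0,-1,t\}$. The point $\theta^0$ violates none by more than $Q^{-5}$. At any point, we can find a violated inequality or confirm feasibility in $\tilde O(mk+mJ^2)$ operations.

*Solving the system.* Suppose that $\theta^{j-1}$ violates an inequality $(a_j,c_j)$. Let $a_j^\perp$ be the component of $a_j$ orthogonal to $a_1,\dots,a_{j-1}$. Move along $a_j^\perp$ to the point $\theta^j$ where $\langle a_j,\theta^j\rangle=c_j$. This preserves the earlier equalities. We must show that $a_j^\perp$ never vanishes.

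No inequality is violated at $\theta^j$ by more than $e_j:=Q^{-5}+H\|\theta^j-\theta^0\|_2$. As long as the steps are defined, step $j$ has length at most $e_{j-1}/\|a_j^\perp\|_2$. Since $\|a_j^\perp\|_2\le H$,
$$e_j\le e_{j-1}\,\frac{2H}{\|a_j^\perp\|_2}.$$
The product $\prod_{i\le j}\|a_i^\perp\|_2^2$ is the Gram determinant of independent integer vectors, so it is at least $1$. As $j\le d$, this gives
$$e_j\le(2H)^dQ^{-5}\le Q^{-3}.$$

Suppose that $a_j^\perp=0$ for a first time, so that $a_j=\sum_{i<j}\lambda_ia_i$. By Cramer's rule, the $\lambda_i$ have a common denominator at most $H^d\le Q$. The violation at $\theta^{j-1}$ equals $c_j-\sum_{i<j}\lambda_ic_i$. Because $t\in\mathcal F$, this is a positive rational with denominator at most $Q^2$. It is thus at least $Q^{-2}$, contradicting $e_{j-1}\le Q^{-3}$.

The vectors $a_j$ are therefore independent, and a solution is reached within $d\le2/\eta$ steps. Each step takes $\tilde O(mk+mJ^2+d^2)$ operations, which gives the stated bound. ∎
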